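# Nonparametric curve estimation from a single measurement when conditionally heteroscedastic errors have a Student component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the density $f_X$ of a bounded latent variable from one observation $W=X+\sigma(X)U$ per individual, when neither $\sigma$ nor the density of $U$ is known. Existing methods for this model rely on replicates. We show that replicates are not needed if the density of $U$ is a positive multiple of a Student density plus an unknown remainder, analytic in a strip that is wide enough for the range of $\sigma$. The degrees of freedom may be unknown if the remainder has lighter tails. The distribution of $W$ then determines that of $X$ and, on its support, any continuous positive $\sigma$. Suppose further that $f_X$ has $m$ bounded derivatives and vanishes at most polynomially fast on its support, and that $\sigma$ has $m+1$ bounded derivatives. Then a minimum distance estimator has squared uniform risk of order $(\log n)^{-2m}$ for $f_X$, and $(\log n)^{-2m-2}$ for $\sigma$ where $f_X$ is bounded away from zero. Both rates are minimax. The first remains minimax when $\sigma$ and the error density are known and any fixed number of replicates is observed. For normal errors, identification fails. We extend the results to errors-in-variables regression, and to logistic errors when $\sigma$ lies between two bounds of ratio less than three.

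*MSC2020 subject classifications:* Primary 62G07; secondary 62G08, 35R30

*Keywords:* Deconvolution; identifiability; inverse source problem; minimax convergence rates; unknown error distribution

## 1. Introduction

Many variables of scientific interest can only be measured with error. In the classical description of this situation we observe

$$W_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\varepsilon_i$ is independent of $X_i$ and has a known density. The density $f_X$ can then be recovered by Fourier inversion [5, 20], at a logarithmic rate if the errors are supersmooth [9]. Knowledge of the error distribution can be traded for multivariate or repeated observations [10], or for restrictions on $f_X$ [4, 6].

In applications such as nutrition, the size of the error changes with the quantity being measured. This led [19] and [18] to take $\varepsilon_i=\sigma(X_i)U_i$, with $\sigma$ unknown, and to develop Bayesian procedures for replicated data. Delaigle, Meister and Zhang [7] constructed a consistent nonparametric estimator for this model. It uses two replicates per individual and a known symmetric density $f_U$ with moments of all orders. For normal errors and a compactly supported $f_X$ with $m$ derivatives, its mean integrated squared error has the minimax order $(\log n/\log\log n)^{-2m}$. The general identification theory of [13] also requires additional observed variables.

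It is natural to expect that replicates are indispensable. Without them, three unknown functions $f_X$, $\sigma$ and $f_U$ generate a single univariate distribution. We show that this count is misleading when $X$ is bounded and $f_U$ has a Student component, in the sense of Section 2. One measurement then identifies $f_X$ and $\sigma$, without any shape restriction on $\sigma$ and without knowledge of the rest of $f_U$. Under smoothness conditions and a mild condition on the zeros of $f_X$, it also gives the same minimax rate for $f_X$ as any fixed number of replicates with $\sigma$ and $f_U$ known.

Our main tool is a stability inequality with a sharp exponent. We view the density of $W$ as the boundary trace of a potential generated by a mass on the graph of $\sigma$. As the graph has ends, the potential can be continued around it and examined from both sides. The two sides provide the two functions that we need.

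Several earlier works are related. Uniqueness and continuity, without rates, for continuous mixtures with unknown mean and variance functions were studied in [3], mainly for normal kernels. The normal case with mean proportional to the variance is treated in [2]. Conditions for the identifiability of normal location-scale mixtures on a given set, including curves, are given in [16]. The differential equation satisfied by the Student kernel is that of generalised axially symmetric potential theory [25]. It was used in [15] to prove that unrestricted Student location-scale mixtures are *not* identifiable. The combination of unique continuation and the maximum principle is classical in inverse source problems [14], as are logarithmic stability estimates [1]. We know of no earlier minimax rates for the model considered here.

Section 2 gives the model and shows what can go wrong. Section 3 introduces the potential and the estimator, and Section 4 contains the main results. Regression and logistic errors are treated in Section 5. All proofs are in the appendix.

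## 2. Model and challenges

We observe independent copies $W_1,\dots,W_n$ of

$$W=X+\sigma(X)U,\tag{2.1}$$

where $X$ and $U$ are independent and $X$ takes its values in $\mathcal I=[-1,1]$. Throughout, we fix an integer $m\ge1$ and constants $B\ge4$, $p\ge1$, $0<d_1<d_2$, $\Lambda>d_2/d_1$ and $0<\nu_1\le\nu_2$. The letters $c$ and $C$ denote positive numbers that depend only on these constants, unless stated otherwise.

Let $t_\nu(u)=c_\nu(1+u^2)^{-(\nu+1)/2}$ be the Student density with $\nu$ degrees of freedom, rescaled to have its singularities at $\pm i$. We let $\mathcal U$ be the class of densities

$$f_U=\lambda t_\nu+r,\qquad \nu\in[\nu_1,\nu_2],\quad \lambda\in[B^{-1},B],\tag{2.2}$$

where $r$ is holomorphic in the strip $|\operatorname{Im}u|<\Lambda$ and

$$\sup_{|s|<\Lambda}\int_{\mathbb R}|r(u+is)|\,du\le B.\tag{2.3}$$

If $\nu$ is unknown, that is if $\nu_1<\nu_2$, we also require that $|r(u)|\le B(1+|u|)^{-\nu-2}$ for real $u$. Neither $\lambda$ nor $r$ is known, and $r$ need not be positive or symmetric. The Student component fixes the location and scale of $U$.

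For suitable constants, $\mathcal U$ contains the following densities.

* All Student densities, including the Cauchy density.
* All mixtures $\lambda t_\nu+(1-\lambda)q$ with $0<\lambda<1$, where $q$ is a normal mixture whose means are bounded and whose variances lie in a compact subset of $(0,\infty)$. Every density is a limit in total variation of such mixtures.
* The hyperbolic secant density $\frac12\operatorname{sech}(\pi u/2)$, with $\nu_1=\nu_2=1$, $\lambda=2$ and $\Lambda<3$.

In the first two cases $\Lambda$ is arbitrary, so that the ratio $d_2/d_1$ is not restricted.

For the rates we need two further classes. Let $\mathcal S$ consist of the functions $\sigma:\mathcal I\to[d_1,d_2]$ whose first $m+1$ derivatives are continuous and bounded by $B$. Let $\mathcal F$ consist of the densities $f\in C^m(\mathcal I)$ such that $\|f^{(j)}\|_\infty\le B$ for $0\le j\le m$ and

$$\int_{x-s}^{x+s}f\ \ge\ B^{-1}s^p\qquad\text{for all }x\in\operatorname{supp}f\text{ and }0<s\le1.\tag{2.4}$$

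The support is unknown and may be disconnected. Zeros of finite order and jumps at $\pm1$ are allowed. We write $\theta=(f_X,\sigma,f_U)$ and $\Theta=\mathcal F\times\mathcal S\times\mathcal U$.

Some conditions of this kind are necessary. If $U$ and $U'$ are independent standard Cauchy variables, then $X+2U$ and $(X+U')+U$ have the same distribution, so that the restriction on the support cannot simply be removed. Nor can the Student component.

**Example 1.** Let $U\sim N(0,1)$. The two models

$$f_X(x)=\tfrac34(1-x^2),\quad\sigma^2(x)=2\qquad\text{and}\qquad\tilde f_X(x)=\tfrac32x^2,\quad\tilde\sigma^2(x)=1+x^2$$

on $\mathcal I$ give the same distribution of $W$. Indeed, $H=e^{sx+s^2t/2}$ and $v=t-x^2$ satisfy $\partial_t(vH)+\frac12\partial_x(v_xH-vH_x)=0$. Integration over $\{x^2<t<1\}$ gives

$$\int_{\mathcal I}(1-x^2)e^{sx+s^2/2}\,dx=\int_{\mathcal I}2x^2e^{sx+s^2x^2/2}\,dx,$$

so that the moment generating functions agree.

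The moment method of [7] cannot help us either. With one measurement it has too few equations, and Student errors have only finitely many moments.

## 3. Methodology for estimating $f_X$

Identify the point $(x,y)$ with $z=x+iy$. As a function of its location $x$ and scale $y$, the Student kernel $y^{-1}t_\nu\{(w-x)/y\}$ is annihilated by the elliptic operator

$$L=\operatorname{div}(y^{1-\nu}\nabla\,\cdot\,).$$

Consider two models, the second being marked by tildes. Define a signed measure $\mu$ on the two graphs by

$$\mu(\Psi)=\lambda\,\mathbb E\Psi\{X,\sigma(X)\}-\tilde\lambda\,\mathbb E\Psi\{\tilde X,\tilde\sigma(\tilde X)\}.\tag{3.1}$$

Fix $d_3\in(d_2,\Lambda d_1)$ and let $\Omega=(-2,2)\times(d_1/4,d_3)$.

Lemma 1 below turns the difference between the densities of $W$ and $\tilde W$ into a solution of $Lg=-\mu$ in $\Omega$. The unknown remainders $r$ and $\tilde r$ contribute only a solution of the homogeneous equation, which is why we need not know them. If $W$ and $\tilde W$ have nearly the same distribution, then $g$ is small near the bottom of $\Omega$. This smallness spreads to the exterior of

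$$D=\{(x,y):x\in\mathcal I,\ \sigma_-(x)\le y\le\sigma_+(x)\},$$

where $\sigma_-=\min(\sigma,\tilde\sigma)$ and $\sigma_+=\max(\sigma,\tilde\sigma)$. Since there are only two graphs, each of their points can be reached from that exterior. This will force $\mu$ to be small.

It therefore suffices to fit the distribution of $W$, and we use the minimum distance method of [27]. Let $F_\theta$ be the distribution function of $W$ under $\theta$, and let $\hat F$ be the empirical distribution function. We take $\hat\theta=(\hat f_X,\hat\sigma,\hat f_U)\in\Theta$ such that

$$\|F_{\hat\theta}-\hat F\|_\infty\le\inf_{\theta\in\Theta}\|F_\theta-\hat F\|_\infty+n^{-1}.\tag{3.2}$$

To obtain a measurable choice, list a countable subset of $\Theta$ whose distribution functions are uniformly dense, and take its first element satisfying (3.2). The estimator depends on $\Theta$, but has no bandwidth or truncation parameter.

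## 4. Theoretical properties

We start with the construction of the potential.

**Lemma 1.** *Let $X$ and $\tilde X$ have arbitrary distributions on $\mathcal I$, let $\sigma,\tilde\sigma:\mathcal I\to[d_1,d_2]$ be continuous, and let $f_U,\tilde f_U\in\mathcal U$. Suppose that the distribution functions of $W$ and $\tilde W$ differ by at most $\varepsilon\in[0,1]$. Then $|\nu-\tilde\nu|\le C\varepsilon^c$, and there is a real function $g$ on $\Omega$ such that*

$$Lg=-\mu,\qquad\|g\|_{L_2(\Omega)}\le C,\qquad|g|\le C\varepsilon^c\ \text{ on }\ \Omega\cap\{y<d_1/2\}.\tag{4.1}$$

Identification requires no derivatives, and $X$ need not have a density.

**Theorem 1.** *In the setting of Lemma 1, suppose that $W$ and $\tilde W$ have the same distribution. Then $X$ and $\tilde X$ have the same distribution, $\sigma=\tilde\sigma$ on its support, and $(\lambda,\nu)=(\tilde\lambda,\tilde\nu)$. If, in addition, $r$ and $\tilde r$ decay exponentially on the real line, then $f_U=\tilde f_U$.*

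Our central result is a quantitative version of Theorem 1.

**Theorem 2.** *If $\theta,\tilde\theta\in\Theta$, $0<h\le1$ and $\|F_\theta-F_{\tilde\theta}\|_\infty\le e^{-1/h}$, then*

$$\|f_X-\tilde f_X\|_\infty+\sup_{x\in\mathcal I}f_X(x)\min\Big\{1,\frac{|\sigma(x)-\tilde\sigma(x)|}{h}\Big\}\le Ch^m.$$

Convergence rates follow at once.

**Theorem 3.** *For every $\zeta\in(0,1/2]$, as $n\to\infty$ the estimator at (3.2) satisfies*

$$\sup_{\theta\in\Theta}\mathbb E\|\hat f_X-f_X\|_\infty^2=O\{(\log n)^{-2m}\},$$

$$\sup_{\theta\in\Theta}\mathbb E\sup_{x:\,f_X(x)\ge\zeta}|\hat\sigma(x)-\sigma(x)|^2=O\{(\log n)^{-2m-2}\}.$$

The first bound also controls the mean integrated squared error. Next we show that both rates are optimal. The infima below are over all estimators.

**Theorem 4.** *(a) Fix $J\ge1$, $f_U\in\mathcal U$ and a constant $\sigma_0\in[d_1,d_2]$, all known. Suppose that we observe $W_{i,j}=X_i+\sigma_0U_{i,j}$ for $i\le n$ and $j\le J$, with independent errors. Then*

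$$\liminf_{n\to\infty}\ (\log n)^{2m}\inf_{\check f}\sup_{f_X\in\mathcal F}\mathbb E\int_{\mathcal I}(\check f-f_X)^2>0.$$

*(b) In model (2.1), suppose that $f_X\equiv1/2$ and $f_U=t_\nu$ are known. Then*

$$\liminf_{n\to\infty}\ (\log n)^{2m+2}\inf_{\check\sigma}\sup_{\sigma\in\mathcal S}\mathbb E\|\check\sigma-\sigma\|_\infty^2>0.$$

Thus, over $\Theta$, the minimax rate for $f_X$ is $(\log n)^{-2m}$ for every fixed number of measurements per individual, including one. It is the same whether or not $\sigma$ and $f_U$ are known.

**Remark 1.** Our assumptions and those of [7] are not nested. Their method covers normal errors, uses a Sobolev class without condition (2.4), and needs no derivatives of $\sigma$ to estimate $f_X$. Example 1 shows that, for normal errors, their second measurement cannot be dropped without further restrictions. We do not claim that (2.4) or the smoothness required of $\sigma$ is minimal.

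**Remark 2.** The results concern rates, not constants. By Example 1, the constants cannot stay bounded as the weight of the Student component tends to zero, and replicates may be very valuable in finite samples. We do not address the computation of (3.2), which is a nonconvex problem.

## 5. Other extensions

### 5.1. Errors-in-variables regression

Suppose that we observe independent copies of $(W,Y)$, where $W$ follows (2.1), $\mathbb E(Y\mid X,U)=\beta(X)$ and $\mathbb EY^2\le B$. Assume that $\beta\in C^m(\mathcal I)$ and $\|\beta^{(j)}\|_\infty\le B$ for $0\le j\le m$.

Put $H_{\theta,\beta}(w)=\mathbb E[\beta(X)1\{W\le w\}]$ and $\hat H(w)=n^{-1}\sum_iY_i1\{W_i\le w\}$. As in Section 3, let $(\hat\theta,\hat\beta)$ minimise, to within $n^{-1}$,

$$\|F_\theta-\hat F\|_\infty+\|H_{\theta,\beta}-\hat H\|_\infty$$

over $\theta\in\Theta$ and all such $\beta$.

**Theorem 5.** *Uniformly over these models,*

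$$\mathbb E\|f_X\cdot(\hat\beta-\beta)\|_\infty^2=O\{(\log n)^{-2m}\}.$$

No instrument, validation sample or shape restriction on $\beta$ is required.

### 5.2. Logistic errors

Let $\ell(u)=(2/\pi)(1-u^2)/(1+u^2)^2$. Let $\mathcal U'$ be the class of densities $f_U=\lambda\ell+r$, with $\lambda\in[B^{-1},B]$ and $r$ holomorphic and satisfying (2.3).

The logistic density $(\pi/4)\operatorname{sech}^2(\pi u/2)$ has the same principal parts as $\ell$ at $\pm i$, and its next poles are at $\pm3i$. It therefore belongs to $\mathcal U'$ if $\Lambda<3$ and $B$ is large enough. Such a $\Lambda$ can be chosen whenever $d_2<3d_1$.

**Theorem 6.** *Theorems 1, 2, 3 and 4(a) remain true when $\mathcal U$ is replaced by $\mathcal U'$ and references to $\nu$ are omitted.*

## Appendix A: Technical arguments

### A.1. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** If $\nu_1<\nu_2$, the tail condition on $r$ gives, uniformly,

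$$\mathbb P(W>w)=\kappa w^{-\nu}\{1+O(w^{-1})\},$$

where $\kappa=\lambda c_\nu\mathbb E\sigma^\nu(X)/\nu$ is bounded away from $0$ and $\infty$. For small $\varepsilon>0$, take $w=\varepsilon^{-1/(\nu_2+1)}$. At $w$ and at $2w$, the tail probabilities of the two models have ratio $1+O(w^{-1})$. Hence $2^{-\nu}=2^{-\tilde\nu}\{1+O(w^{-1})\}$, and $|\nu-\tilde\nu|\le C\varepsilon^c$. If $\varepsilon=0$, let $w\to\infty$.

Now replace $\tilde\nu$ by $\nu$ in the second model, keeping $\tilde\lambda$ and $\tilde r$. Let $V$ be the resulting difference between the two expressions for the density of $W$. Since $\|t_\nu-t_{\tilde\nu}\|_1\le C|\nu-\tilde\nu|$, the function $\Phi(w)=\int_{-\infty}^wV$ satisfies $|\Phi|\le C\varepsilon^c$ on $\mathbb R$.

Let $\mathrm I$ and $\mathrm K$ denote the modified Bessel functions, and put

$$u_\omega(y)=y^{\nu/2}\mathrm I_{\nu/2}(|\omega|y),\qquad v_\omega(y)=y^{\nu/2}\mathrm K_{\nu/2}(|\omega|y).$$

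We use the following standard facts [24]. Both functions solve $(y^{1-\nu}u')'=\omega^2y^{1-\nu}u$, and $y^{1-\nu}(u_\omega'v_\omega-u_\omega v_\omega')=1$. For $d_1/4\le y\le y'\le d_3$ we have $u_\omega(y)v_\omega(y')\le C/(1+|\omega|)$. Finally, for a constant $\kappa_\nu'>0$,

$$|\omega|^{-\nu/2}u_\omega(y)=\kappa_\nu'\,y^\nu\int_0^\pi e^{-\omega y\cos\phi}\sin^\nu\phi\,d\phi.\tag{A.1}$$

Write $V^{ft}(\omega)=\int e^{-i\omega w}V(w)\,dw$ and $\kappa_\nu=2^{\nu/2-1}\Gamma(\nu/2)$. The formula for the Student characteristic function gives

$$V^{ft}(\omega)=\kappa_\nu^{-1}|\omega|^{\nu/2}\int e^{-i\omega x'}v_\omega(y')\,d\mu(x',y')+Q(\omega),$$

where $Q$ is the contribution of $r$ and $\tilde r$. Shifting the contour and using (2.3), we get $|Q(\omega)|\le Ce^{-\Lambda d_1|\omega|}$.

Define $g$ through its Fourier transform in $x$:

$$g^{ft}(\omega,y)=\int e^{-i\omega x'}u_\omega(y\wedge y')\,v_\omega(y\vee y')\,d\mu(x',y')+\kappa_\nu|\omega|^{-\nu/2}u_\omega(y)Q(\omega).$$

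By (A.1) and $d_3<\Lambda d_1$, we have $|g^{ft}|\le C/(1+|\omega|)$, so that $\|g\|_{L_2(\Omega)}\le C$. The function $g$ is real. The differential equation and the Wronskian identity give $Lg=-\mu$.

For $y<d_1/2$ we have $g^{ft}=\kappa_\nu|\omega|^{-\nu/2}u_\omega(y)V^{ft}$. By (A.1), this means that

$$g(x,y)=\kappa_\nu\kappa_\nu'\,y^\nu\int_0^\pi V(x+iy\cos\phi)\sin^\nu\phi\,d\phi.$$

The functions $V$ and $\Phi$ are holomorphic and bounded by $C$ on $|\operatorname{Im}w|\le3d_1/4$. The three lines theorem for $\Phi$, followed by Cauchy's estimate, gives $|V|\le C\varepsilon^c$ on $|\operatorname{Im}w|\le d_1/2$. This proves (4.1). ∎

**Proof of Theorem 1.** Apply Lemma 1 with $\varepsilon=0$. Then $\nu=\tilde\nu$, and $g$ vanishes on an open subset of the connected set $\Omega\setminus D$. As $Lg=0$ on $\Omega\setminus D$, the function $g$ is real analytic there, and so $g=0$ outside $D$. Since $L$ is symmetric, it follows that $\mu(u)=0$ whenever $Lu=0$ in a neighbourhood of $D$.

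We conclude by a probabilistic form of Walsh's approximation argument [23]. Let $Z_t$ be planar Brownian motion with drift $(0,(1-\nu)/(2y))$. For small $s$, let $\tau_s$ be its exit time from the open $s$-neighbourhood of $D$. For bounded continuous $\psi$, the function $u_s(z)=\mathbb E_z\psi(Z_{\tau_s})$ solves $Lu_s=0$ in that neighbourhood. Thus $\mu(u_s)=0$.

Every point $z$ of either graph is an endpoint of an open vertical segment disjoint from $D$. Planar Brownian motion started at $z$ hits this segment at arbitrarily small times, almost surely. By Girsanov's theorem, so does $Z_t$. Therefore $\tau_s\to0$ and $u_s(z)\to\psi(z)$ as $s\to0$. Bounded convergence gives $\mu(\psi)=0$, so that $\mu=0$. By (3.1), $\lambda=\tilde\lambda$, and $(X,\sigma(X))$ has the same distribution as $(\tilde X,\tilde\sigma(\tilde X))$. Continuity gives $\sigma=\tilde\sigma$ on the support.

If the remainders decay exponentially, then $\varrho=(r-\tilde r)^{ft}$ is analytic on $\mathbb R$, and $\mathbb E[e^{-i\omega X}\varrho\{\sigma(X)\omega\}]\equiv0$. A first nonzero Taylor term $\varrho_j\omega^j$ of $\varrho$ would give this expectation the nonzero leading term $\varrho_j\mathbb E\sigma^j(X)\,\omega^j$. Hence $r=\tilde r$. ∎

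### A.2. Proof of Theorem 2

We may assume that $h$ is small. Put $\Delta=\sigma-\tilde\sigma$ and

$$S=\operatorname{supp}f_X\cup\operatorname{supp}\tilde f_X,\qquad S'=\{x\in\mathcal I:\operatorname{dist}(x,S)\le h^{1/2}\}.$$

For later use we allow signed weights. Let $a$ and $\tilde a$ vanish outside $S$ and have $C^m(\mathcal I)$ norms at most $C$, and let

$$\mu(\Psi)=\int_{\mathcal I}\big[a(x)\Psi\{x,\sigma(x)\}-\tilde a(x)\Psi\{x,\tilde\sigma(x)\}\big]\,dx.$$

We assume that $g$ satisfies (4.1) with $\varepsilon=e^{-1/h}$. By Lemma 1, such a $g$ exists for $a=\lambda f_X$ and $\tilde a=\tilde\lambda\tilde f_X$.

Write $\mathbb B(z,s)$ for a disc, and let $\Omega'=[-3/2,3/2]\times[d_1/3,(d_2+d_3)/2]$. Besides the maximum principle, we use the following facts about solutions of $Lu=0$ in subsets of $\Omega$.

* **Interior estimate** [11]. If $Lu=0$ in $\mathbb B(z,s)$, then $|u|+s|\nabla u|\le Cs^{-2}\int_{\mathbb B(z,s)}|u|$ on $\mathbb B(z,s/2)$.
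* **Three circles inequality** [1]. If $Lu=0$ and $|u|\le1$ in $\mathbb B(z,5s)$, then $\sup_{\mathbb B(z,2s)}|u|\le C(\sup_{\mathbb B(z,s)}|u|)^\tau$ for a fixed $\tau\in(0,1)$.
* **Similarity principle** [22]. Since $v=u_x-iu_y$ satisfies $|\bar\partial v|\le C|v|$, it equals $e^\varphi$ times a holomorphic function, with $|\varphi|\le C$.

The measure $\mu$ is the $y$-derivative of the bounded function $a1\{y>\sigma\}-\tilde a1\{y>\tilde\sigma\}$, extended by zero for $x\notin\mathcal I$. By [11, Theorem 8.24], there is an $\alpha\in(0,1)$ such that $g$ has bounded $C^\alpha$ norm on each fixed compact subset of $\Omega$.

Any $z\in\Omega'\setminus D$ can be joined to $\{y<d_1/2\}$ as follows. Move away from $D$, vertically if $|x|\le1$ and horizontally otherwise, and then go around $D$ at a fixed distance. As the graphs are Lipschitz, this path is covered by a chain of at most $C+C|\log\operatorname{dist}(z,D)|$ discs to which the three circles inequality applies. Consequently, for a fixed $q\ge1$,

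$$|g(z)|\le C\exp\{-c\operatorname{dist}(z,D)^q/h\},\qquad z\in\Omega'\setminus D.\tag{A.2}$$

The exponent $q$ is too large to give the sharp rate. The loss comes from the corners of $D$, where the graphs cross. We first show that these corners are almost flat.

**Lemma 2.** *Suppose that $cf_X\le a\le Cf_X$ and $c\tilde f_X\le\tilde a\le C\tilde f_X$. Then there is a fixed $\gamma\in(0,1/2)$ such that $|\Delta'|\le h^\gamma$ on $S'$ for all small $h$.*

**Proof.** From a point of either graph, move vertically away from $D$ by $h^{1/(2q)}$. By (A.2) and Hölder continuity, $|g|\le Ch^{\alpha/(2q)}$ on both graphs. By (A.2) on $\partial\Omega'$ and the maximum principle, this bound holds throughout $\Omega'$.

Let $x\in\operatorname{supp}f_X$ with $\Delta(x)\ne0$. The disc with centre $(x,\sigma(x))$ and radius $s=c|\Delta(x)|$ lies in $\Omega'$ and misses the graph of $\tilde\sigma$. Take $\Psi\ge0$ supported in this disc, equal to one on the concentric disc of radius $s/2$, and such that $\int|L\Psi|\le C$. By (2.4),

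$$cs^p\le\mu(\Psi)=-\int g\,L\Psi\le Ch^{\alpha/(2q)}.$$

The same argument applies to $\tilde f_X$. Thus $|\Delta|\le Ch^{\gamma_1}$ on $S$, where $\gamma_1=\alpha/(2pq)$.

Since the densities are bounded, (2.4) also shows that for $x\in S$ and $0<s\le1$ there is an $x'\in S$ with $cs^p\le|x'-x|\le s$. Taylor's formula gives $|\Delta'(x)|\le Ch^{\gamma_1}s^{-p}+Cs$. Take $s=h^{\gamma_1/(p+1)}$. As $\Delta''$ is bounded, the result follows for any $\gamma\in(0,\gamma_1/(p+1))$. ∎

**Lemma 3.** *Suppose that $|\Delta'|\le h^\gamma$ on $S'$. Then, for signed weights $a$ and $\tilde a$,*

$$N:=\sup_{x\in\mathcal I}\big[|a-\tilde a|+(|a|+|\tilde a|)\min(1,|\Delta|/h)\big]\le Ch^m.$$

**Proof.** We may assume that $N\ge h^m$. Let $G$ be the union of the two graphs over $S$, and put

$$M=hN+\sup\Big\{h^{-2}\int_{\mathbb B(z,h)}|g|:\ \operatorname{dist}(z,G)\le3h\Big\}.$$

Then $h^{m+1}\le M<\infty$. The interior estimate gives $|g|\le CM$ at distance $h$ from $G$, and (A.2) gives the same bound on $\partial\Omega'$. By the maximum principle, $|g|\le CM$ at all points of $\Omega'$ at distance at least $h$ from $G$. Covering the remaining points by discs of radius $h$, we obtain

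$$\int_E|g|\le CM|E|\tag{A.3}$$

for every disc or square $E\subset\Omega'$ of diameter at least $h$.

*Step 1: decay away from $D$.* We show that, for fixed $C_1$ and $t_0>0$,

$$|g(x,\sigma_\pm(x)\pm t)|\le CMe^{-ct/h},\qquad x\in S',\quad C_1h\le t\le t_0.\tag{A.4}$$

It suffices to treat the upper sign. Since $h^\gamma|s|\le h+|s|^{1+\gamma}$, whenever $x+s\in\mathcal I$ we have

$$\sigma_+(x+s)\le\sigma_+(x)+\sigma'(x)s+h+C|s|^{1+\gamma}.$$

Let $z_*=(x,\sigma_+(x)+C_1h)$ with $C_1$ large. By this inequality, we can place above $D$ a rigid copy $T$ of one fixed, small, simply connected $C^{1,\gamma}$ domain, in such a way that:

* $z_*\in\partial T$, and the tangent to $\partial T$ at $z_*$ has slope $\sigma'(x)$;
* $\operatorname{dist}(T,D)\ge2h$, and $T$ lies at a fixed distance from $\partial\Omega'$;
* $T$ contains $z_*+it$ for $0<t\le t_0$.

Let $T_0\subset T$ be a fixed closed disc, which is then at a fixed distance from $D$. The interior estimate gives $|\nabla g|\le CM/h$ on $T$. Together with (A.2) and $M\ge h^{m+1}$, it gives $|\nabla g|\le C(M/h)e^{-c/h}$ on $T_0$.

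Let $\varpi$ be the harmonic measure of $\partial T_0$ in $T\setminus T_0$, extended by one on $T_0$. The similarity principle and the two constants theorem [17] yield

$$|\nabla g|\le C(M/h)e^{-c\varpi/h}\quad\text{on }T.$$

In a $C^{1,\gamma}$ domain, a positive harmonic function vanishing on the boundary grows at least linearly with the distance to the boundary [26]. Hence $\varpi(z_*+it)\ge ct$ for $0<t\le t_0$. Integrate the gradient bound downwards from $z_*+it_0$, where $|g|\le CMe^{-c/h}$ by (A.2). This gives (A.4).

*Step 2: the bound $M\le ChN$.* Let $\operatorname{dist}(z_0,G)\le3h$ and $E=\mathbb B(z_0,Ah)$, where $A$ is a large constant to be chosen. In this step $C$ does not depend on $A$. Write $g=g_1+g_2$ in $E$, where $g_1$ is the Green potential of $\mu|_E$ for $L$ in $E$, so that $Lg_2=0$.

For Lipschitz $\Psi$ vanishing outside $E$, we have

$$\mu(\Psi)=\int(a-\tilde a)\Psi(x,\tilde\sigma)\,dx+\int a\{\Psi(x,\sigma)-\Psi(x,\tilde\sigma)\}\,dx,$$

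and therefore

$$|\mu(\Psi)|\le CAhN(\|\Psi\|_\infty+h\|\nabla\Psi\|_\infty).$$

For $|\phi|\le1$, the solution of $-L\Psi=\phi$ in $E$ with zero boundary values satisfies $\|\Psi\|_\infty+Ah\|\nabla\Psi\|_\infty\le CA^2h^2$, by the $W^{2,4}$ estimate [11, Chapter 9]. Since $\int_Eg_1\phi=\mu(\Psi)$, duality gives

$$\int_E|g_1|\le CA^3h^3N.\tag{A.5}$$

By (A.3), (A.5) and the interior estimate,

$$|\nabla g_2|\le C(M+AhN)/(Ah)\quad\text{on }\mathbb B(z_0,Ah/2).\tag{A.6}$$

Start at a point of $G$ nearest to $z_0$, and move vertically away from $D$ by $A^{1/2}h$ to a point $z_1$. By (A.4), $|g(z_1)|\le CMe^{-c\sqrt A}$. For large $A$ we have $Lg_1=0$ in $\mathbb B(z_1,h)$, and so (A.5) gives $|g_1(z_1)|\le CA^3hN$. These two bounds control $g_2(z_1)$, and (A.6) then yields

$$|g_2|\le CA^{-1/2}M+CA^3hN\quad\text{on }\mathbb B(z_0,h).$$

Using (A.5) again and taking the supremum over $z_0$, we get $M\le CA^{-1/2}M+CA^3hN$. A sufficiently large fixed $A$ gives $M\le ChN$.

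*Step 3: recovering the weights.* Let $b=Rh$, where $R\ge2$ is a constant to be chosen and $h$ is small in terms of $R$. In this step $C$ does not depend on $R$.

Fix $x_0\in S$, and let $\mathcal J\subset\mathcal I$ be an interval of length $b$ with endpoint $x_0$. Then $\mathcal J\subset S'$, and

$$|\Delta-\Delta(x_0)|\le h^\gamma b\le h\quad\text{on }\mathcal J.$$

By rescaling a fixed kernel, choose $\psi\in C^2(\mathbb R)$ supported in $\mathcal J$ such that $|\psi^{(j)}|\le Cb^{-1-j}$ for $j\le2$, and $\int\psi P=P(x_0)$ for all polynomials $P$ of degree at most $2m$. Let $\chi$ be a fixed smooth function equal to one on $[-2,2]$ and supported in $[-3,3]$. We use the identity $\mu(\Psi)=-\int g\,L\Psi$ in two cases.

Suppose first that $|\Delta(x_0)|>b$, and take

$$\Psi=\psi(x)\chi[6\{y-\sigma(x)\}/b].$$

This function vanishes on the graph of $\tilde\sigma$, so that $\mu(\Psi)=\int\psi a$. It is supported in a square of side $Cb$, and $|L\Psi|\le Cb^{-3}$. By (A.3) and Step 2, $|\int\psi a|\le CM/b\le CN/R$. Taylor's formula, and the same argument with the models exchanged, give

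$$|a(x_0)|+|\tilde a(x_0)|\le CN/R+Cb^m.\tag{A.7}$$

Now suppose that $|\Delta(x_0)|\le b$, and put $\rho=h+|\Delta(x_0)|\le2b$. Let

$$E=\{(x,y):x\in\mathcal J,\ |y-\sigma(x)|\le5b\}.$$

The part of $E$ within vertical distance $C_1h$ of $D$ is covered by $Cb/\rho$ squares of side $C\rho$. We use (A.3) on these squares and (A.4) on the rest of $E$, and obtain

$$\int_E|g|\le CMb\rho\le ChNb\rho.\tag{A.8}$$

Take first $\Psi=\psi(x)\chi[\{y-\sigma(x)\}/b]$. It equals $\psi(x)$ on both graphs, and $|L\Psi|\le Cb^{-3}$. By (A.8), $|\int\psi(a-\tilde a)|\le CN/R$, whence

$$|a(x_0)-\tilde a(x_0)|\le CN/R+Cb^m.\tag{A.9}$$

Next take

$$\Psi=\psi(x)\{y-\tilde\sigma(x)\}\chi[\{y-\tilde\sigma(x)\}/b].$$

Here $\mu(\Psi)=\int\psi a\Delta$ and $|L\Psi|\le Cb^{-2}$. By (A.8), $|\int\psi a\Delta|\le C\rho N/R$.

Replace $a$ and $\Delta$ by their Taylor polynomials at $x_0$, of degrees $m-1$ and $m$. On $\mathcal J$, this changes the product $a\Delta$ by at most $C(b^m\rho+b^{m+1})\le CRb^m\rho$. Since $\psi$ reproduces the product of the polynomials, we get

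$$|a(x_0)\Delta(x_0)|/\rho\le CN/R+CRb^m.\tag{A.10}$$

By symmetry, (A.10) also holds for $\tilde a$. Note that $\min\{1,|\Delta(x_0)|/h\}\le2|\Delta(x_0)|/\rho$.

The expression defining $N$ vanishes outside $S$. Hence (A.7), (A.9) and (A.10) give

$$N\le CN/R+CR^{m+1}h^m.$$

A sufficiently large fixed $R$ completes the proof. ∎

To prove Theorem 2, apply Lemmas 1, 2 and 3 with $a=\lambda f_X$ and $\tilde a=\tilde\lambda\tilde f_X$. Then $N\le Ch^m$, and $|\lambda-\tilde\lambda|=|\int(a-\tilde a)|\le2N$. Since $\lambda$ is bounded below, the result follows. ∎

### A.3. Proofs of Theorems 3, 5 and 6

**Proof of Theorem 3.** By (3.2),

$$\|F_{\hat\theta}-F_\theta\|_\infty\le2\|\hat F-F_\theta\|_\infty+n^{-1}.$$

As $\mathbb E\|\hat F-F_\theta\|_\infty^2\le C/n$, the left side is at most $n^{-1/4}$ outside an event of probability $O(n^{-1/2})$. That event contributes $O(n^{-1/2})$ to the risks, because the losses are bounded.

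On its complement, apply Theorem 2 with $h=4/\log n$. This gives the first claim. If $f_X(x)\ge\zeta$, it also gives

$$\min\{1,|\hat\sigma(x)-\sigma(x)|/h\}\le Ch^m/\zeta.$$

The right side is less than one for large $n$, so that $|\hat\sigma(x)-\sigma(x)|\le Ch^{m+1}/\zeta$. ∎

**Proof of Theorem 5.** The functions $(w',y)\mapsto y1\{w'\le w\}$ form a Vapnik–Chervonenkis class with square integrable envelope. Thus $\mathbb E\|\hat H-H_{\theta,\beta}\|_\infty^2\le C/n$, by [21, Theorem 2.14.1]. Outside an event of probability $O(n^{-1/2})$, the fitted and true versions of both $F$ and $H$ therefore differ by at most $n^{-1/4}$.

Work on the complement of that event, with $h=4/\log n$, and mark the fitted model by tildes. The bound on $F$ gives $|\nu-\tilde\nu|\le Ce^{-c/h}$, the conclusion of Lemma 2, and $\|\lambda f_X-\tilde\lambda\tilde f_X\|_\infty\le Ch^m$.

Once $\nu$ has been controlled, the construction in Lemma 1 does not use positivity. Applied to $H$, it gives a function satisfying (4.1) for the weights $a=\lambda\beta f_X$ and $\tilde a=\tilde\lambda\tilde\beta\tilde f_X$. By Lemma 3, $\|a-\tilde a\|_\infty\le Ch^m$. The identity

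$$\lambda f_X(\beta-\tilde\beta)=(a-\tilde a)-\tilde\beta(\lambda f_X-\tilde\lambda\tilde f_X)$$

completes the proof. ∎

**Proof of Theorem 6.** Take $L$ to be the Laplacian, and multiply the measure at (3.1) by $y$. Since $\ell$ is the derivative of $\pi^{-1}\{(u-i)^{-1}+(u+i)^{-1}\}$, the difference between the two distribution functions is

$$\Phi(w)=\frac1\pi\int\Big(\frac1{w-z'}+\frac1{w-\bar z'}\Big)\,d\mu(z')+Q_1(w),$$

where $Q_1$ is holomorphic and bounded by $C$ on $|\operatorname{Im}w|\le d_3$. Put

$$g(z)=-\frac1{2\pi}\int\log\frac{|z-z'||z-\bar z'|}{|z'|^2}\,d\mu(z')-\frac12\operatorname{Re}\int_0^zQ_1.$$

Then $Lg=-\mu$ in $\Omega$ and $\|g\|_{L_2(\Omega)}\le C$. For $y<d_1/2$ we have $g(z)=-\frac12\operatorname{Re}\int_0^z\Phi$, so that the three lines theorem gives (4.1).

The proof of Theorem 1 again yields $\mu=0$, and we divide by $y$ to conclude. Lemmas 2 and 3 apply with $a=\lambda\sigma f_X$ and $\tilde a=\tilde\lambda\tilde\sigma\tilde f_X$. Since

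$$|a/\sigma-\tilde a/\tilde\sigma|\le C(|a-\tilde a|+a|\Delta|)\le CN,$$

Theorems 2 and 3 follow as before. The proof of Theorem 4(a) below applies without change. ∎

### A.4. Optimality of the rates

In each part we construct two models for which the distributions of one individual's data are at total variation distance $O(n^{-2})$. The distance between the two samples then tends to zero. By Le Cam's two-point argument, the minimax risk is at least a constant times the squared distance between the two parameters. Constants here may also depend on $J$.

**Proof of Theorem 4(a).** Let $k=\lceil2\log n\rceil$. There is an even function $\chi_k$, with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$, such that $|\chi_k^{(j)}|\le(Ck)^j$ for $j\le k$; see [12, Theorem 1.4.2].

Let $\pi_x(w_1,\dots,w_J)=\prod_j\sigma_0^{-1}f_U\{(w_j-x)/\sigma_0\}$. We have $\sup_{|s|\le1/2}\int|f_U(u+is)|\,du\le C$. Cauchy's formula therefore gives $\|\partial_x^j\pi_x\|_1\le C^{j+1}j!$, and Leibniz's rule gives

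$$\|\partial_x^k\{\chi_k(x)\pi_x\}\|_1\le C(C_2k)^k$$

for a constant $C_2\ge1$. Take $\omega=eC_2k$ and

$$f_\pm(x)=\tfrac12\pm\delta\,\omega^{-m}\chi_k(x)\sin(\omega x).$$

For a small fixed $\delta>0$, both functions belong to $\mathcal F$, and $\|f_+-f_-\|_2\ge c\delta k^{-m}$. After $k$ integrations by parts,

$$\Big\|\int(f_+-f_-)(x)\,\pi_x\,dx\Big\|_1\le C(C_2k/\omega)^k\le Cn^{-2}.$$

This proves (a). ∎

**Proof of Theorem 4(b).** We use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [8]. Consider the sphere $\|\Delta\|_\infty=\delta k^{-m-1}$ in the $(2k+1)$-dimensional space of trigonometric polynomials of period $2$ and degree at most $k$. For a small fixed $\delta>0$, Bernstein's inequality shows that $\sigma_\pm=(d_1+d_2)/2\pm\Delta$ belong to $\mathcal S$.

Let $V_\Delta$ be the difference between the corresponding densities of $W$. The map $\Delta\mapsto(V_\Delta^{(j)}(0))_{0\le j<2k}$ is odd and continuous, so it vanishes at some point $\Delta$ of the sphere. As $V_\Delta$ is holomorphic and bounded by $C$ on $|\operatorname{Im}w|<d_1/2$, Schwarz's lemma gives

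$$|V_\Delta(w)|\le C|\tanh\{\pi w/(2d_1)\}|^{2k}.$$

Put $w_0=1+d_2$. Then $|V_\Delta|\le Ce^{-ck}$ on $[-4w_0,4w_0]$.

For real $|w|\ge2w_0$, the form of $t_\nu$ shows that $|w|^{\nu+1}V_\Delta(w)$ is a function of $1/w$ that extends holomorphically, with bound $C$, to the disc of radius $1/(2w_0)$. This function is $O(e^{-ck})$ on the segment $[1/(4w_0),1/(3w_0)]$. By the two constants theorem, it is $O(e^{-c'k})$ on the disc of radius $1/(4w_0)$, for a fixed $c'\in(0,c]$.

Hence $\|V_\Delta\|_1\le Ce^{-c'k}$. Take $k=\lceil2(\log n)/c'\rceil$. Since $\|\sigma_+-\sigma_-\|_\infty=2\delta k^{-m-1}$, this proves (b). ∎
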